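\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{booktabs}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Cram\'er--von Mises tests based on an extrapolated bootstrap: Approximating the parametric bootstrap in analytic models with resamples of polylogarithmic size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
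The parametric bootstrap calibrates a goodness-of-fit test on $n$ observations by simulating and refitting many samples of size $n$. The weighted bootstrap avoids the refitting, but can be noticeably less powerful. We show that, for Cram\'er--von Mises statistics with estimated parameters in any fixed dimension, far smaller samples suffice. For all $n \geq M$, the null distribution at sample size $n$ is within $C\exp(-M^c)$, in Kolmogorov distance, of an explicit and almost convex linear combination of the null distributions at sample sizes at most $M$. The sizes and the weights do not depend on the model. The result holds on compact parameter sets, for densities and estimating equations that satisfy an analyticity condition and a tail condition, and for estimators that select a nonsingular root near the true parameter with overwhelming probability. No linear combination of this kind can be more accurate than $\exp(-CM)$ for all $n$. Under the same conditions, we derive a test that uses only resamples of size polylogarithmic in $n$. For every data set whose estimate lies in the compact set, and for a number of replicates between $(\log n)^2$ and $n$, its rejection probability differs from that of the parametric bootstrap by less than any power of $1/n$. The exponent $c$ that we obtain is small, and the results are theoretical.
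\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\dots,X_n$ in $\Rset^d$ with empirical cumulative distribution function (c.d.f.) $F_n$. The hypothesis to be tested is that their common c.d.f.\ lies in $\MM = \{F_\theta : \theta \in \OO\}$, with $\OO \subset \Rset^p$ open. Given an estimator $\theta_n$, lack of fit is commonly measured by one of the Cram\'er--von Mises statistics
\begin{equation}
\label{stats}
S_n = n \int (F_n - F_{\theta_n})^2 \, \dd F_{\theta_n}
\qquad \mbox{and} \qquad
S_n^* = n \int (F_n - F_{\theta_n})^2 \, \dd F_n .
\end{equation}
Unless they are explicitly distinguished, $S_n$ stands below for either of them. When the sample is drawn from $F_\theta$, we write
$$
H_{n,\theta}(t) = \Pr(S_n \geq t), \qquad t \in \Rset .
$$

In general, $H_{n,\theta}$ depends on $\MM$, on $\theta$ and on the estimator, even in the limit \citep{Dur73}. The usual remedy is the {\em parametric bootstrap} \citep{StuGonPre93,GenRem08}, which approximates the $p$-value $H_{n,\theta_n}(S_n)$ by simulation. Let us call the following operation a {\em trial of size $m$}:
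\begin{enumerate}[(a)]
\item Draw $m$ independent observations from $F_{\theta_n}$.
\item Fit the model to them and compute their statistic~(\ref{stats}), with $m$ in place of $n$.
\item Return 1 if the result is at least the observed value $S_n$, and 0 otherwise.
\end{enumerate}
The parametric bootstrap averages $N$ trials of size $n$.

This can be very slow. \citet{KojYan12}, following \citet{Bur00}, therefore replaced it by a {\em weighted} or {\em multiplier bootstrap}, in which each replicate requires $n$ random multipliers and no fit. In one of their examples, the computing time falls from 16.6 hours to 4.3 minutes. The two methods are asymptotically equivalent, but they need not be close at a given sample size. In one of the bivariate experiments of that paper, the rejection rates at $n=500$ are 85.8\% for the parametric bootstrap and 69.0\% for the multiplier bootstrap. It is thus natural to ask how much simulation is really needed to reproduce the parametric bootstrap itself to high accuracy.

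Several ways of economizing are known. The fit in each replicate can be shortened \citep{And02} or replaced by a projection \citep{ZhaAlg25}, and the number of replicates can be reduced \citep{Lam22,HeLamYan26}. The work closest to ours reduces the size of the resamples and corrects for the reduction. \citet{BicYah88} proposed to apply Richardson extrapolation to bootstrap distributions computed at small sample sizes. This idea was developed by \citet{BicGotZwe97}, \citet{Ber97} and \citet{BicSak02}, who used it to recover second-order accuracy. These results start from an Edgeworth expansion and remove a fixed number of its terms. The error that remains is a power of the resample size, so that a tolerance $\eta$ calls for resamples whose size is a power of $1/\eta$. Expansions of high order for Cram\'er--von Mises statistics under a simple hypothesis can be found in \citet{Got79} and \citet{BenGotZit93}.

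The aim of this paper is to show that a power of $\log(1/\eta)$ is enough. We work with fixed $d$ and $p$, a compact set $K$ of parameters, and the regularity conditions (A1)--(A4) below, the main one being analyticity. For every $M \geq 3$, we give sizes $m_0,\dots,m_k \leq M$ and weights $w_j(n)$ such that
$$
\sup_{n \geq M} \, \sup_{\theta \in K} \, \sup_{t \in \Rset} \Big| H_{n,\theta}(t) - \sum_{j=0}^k w_j(n) H_{m_j,\theta}(t) \Big| \leq C e^{-M^c}
$$
for some $C,c>0$. The sizes and weights are the same for all models, estimators and dimensions. The negative weights have total mass $O(M^{-1/2})$, so that the extrapolation barely amplifies simulation noise. No expansion is assumed, and the statistic is not smoothed. We are not aware of an earlier bootstrap extrapolation result for distribution functions whose error decreases faster than every power of the resample size.

The resulting test uses only the ingredients of the parametric bootstrap, and requires neither gradients nor influence functions. Each replicate consists, on average, of at most three trials, whose size can be taken polylogarithmic in $n$. For large $n$, it therefore simulates far fewer variables than even the multiplier bootstrap, while its agreement with the parametric bootstrap extends to every polynomial order.

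Section~\ref{main} contains the main results, the procedure and a discussion of the assumptions. Level, power and cost are treated in Section~\ref{performance}. The proofs and the details of the examples are given in the appendices.

\section{The extrapolated bootstrap for goodness-of-fit testing}
\label{main}

We denote by $P_\theta$ the distribution with c.d.f.\ $F_\theta$, by $\Pm$ the empirical measure of a sample of size $m$, and by $\mu g$ the integral of $g$ with respect to a measure $\mu$. A dot indicates differentiation with respect to the parameter. Throughout, $P_\theta$ has a density $f_\theta$ that is positive on a fixed product $\XX$ of open intervals and zero elsewhere, and $\ell_\theta = \log f_\theta$. Points of $\Rset^d$ are written $x=(x_1,y)$. When $d=1$, the variable $y$ and integrals over it are to be omitted.

For an integer $M \geq 3$, let
\begin{equation}
\label{sizes}
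k = \lfloor M^{1/10} \rfloor, \qquad m_0 = M, \qquad m_j = \big\lceil \sqrt{M}/j^2 \big\rceil, \quad j \in \{1,\dots,k\}.
\end{equation}
These integers are distinct. For $n \geq M$, let
\begin{equation}
\label{weights}
w_j(n) = \prod_{\substack{0 \leq i \leq k \\ i \neq j}} \Big( 1 - \frac{m_i}{n} \Big) \frac{m_j}{m_j - m_i}, \qquad j \in \{0,\dots,k\}.
\end{equation}
These are the Lagrange weights that give the value at $1/n$ of a polynomial of degree at most $k$ from its values at $1/m_0,\dots,1/m_k$. In particular, they sum to one.

\subsection{Theoretical results}

Let $K$ and $K'$ be compact subsets of $\OO$, with $K$ contained in the interior of $K'$. Let $\psi_\theta : \XX \to \Rset^p$, $\theta \in \OO$, be measurable estimating functions, and let the estimators $\theta_m$ be measurable with values in $\OO$. Fix a compact interval $I$ of positive length in the first factor of $\XX$. We assume that there are constants $a \in (0,1)$ and $C_0$, and a Borel function $\rho : \XX \to [1,\infty)$ that does not depend on $x_1$ on the set $\{x_1 \in I\}$, such that
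\begin{enumerate}[({A}1)]
\item $P_\theta \exp(\rho^a) \leq C_0$ for all $\theta \in K'$;

\item for every $x \in \XX$, the map $\vartheta \mapsto (\ell_\vartheta(x),\psi_\vartheta(x))$ has a holomorphic extension, of norm at most $\rho(x)$, to the set of $\vartheta \in \Cset^p$ at distance less than $1/\rho(x)$ from $K'$; if $x=(x_1,y)$ with $x_1 \in I$, then $(\vartheta,s) \mapsto (\ell_\vartheta(s,y),\psi_\vartheta(s,y))$ has such an extension to the product of that set with the set of $s \in \Cset$ at distance less than $1/\rho(x)$ from $I$;

\item for all $\theta \in K$, $P_\theta \psi_\theta = 0$ and the matrix $P_\theta \dot\psi_\theta$ has an inverse of norm at most $C_0$;

\item for all $\theta \in K$ and $m \geq 1$, a sample of size $m$ from $P_\theta$ satisfies
$$
\Pm \psi_{\theta_m} = 0 \qquad \mbox{and} \qquad |\theta_m - \theta| \leq m^{-a}
$$
with probability at least $1 - C_0 \exp(-m^a)$.
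\end{enumerate}

From now on, $C$, $c$ and the constants implied by $O(\cdot)$ are positive and may change from line to line. Unless stated otherwise, they depend only on the model and on the objects appearing in these assumptions. The following three propositions are proved in Appendix~\ref{proofs}. The first is the main result.

\begin{prop}
\label{propmain}
If Assumptions (A1)--(A4) are satisfied, then, for both statistics in~(\ref{stats}) and all integers $n \geq M \geq 3$,
\begin{equation}
\label{mainbound}
\sup_{\theta \in K} \, \sup_{t \in \Rset} \Big| H_{n,\theta}(t) - \sum_{j=0}^k w_j(n) H_{m_j,\theta}(t) \Big| \leq C e^{-M^c}.
\end{equation}
Moreover, with an absolute constant $C$,
\begin{equation}
\label{stable}
|w_0(n) - 1| + \sum_{j=1}^k |w_j(n)| \leq C M^{-1/2}.
\end{equation}
\end{prop}

A tolerance $\eta$ is thus reached, for all $n \geq M$ at once, with $M$ of order $\{\log(1/\eta)\}^{1/c}$. The next result shows that, among linear combinations, only the exponent can be improved.

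\begin{prop}
\label{proplower}
If Assumptions (A1)--(A4) are satisfied and $\theta \in K$, then there is a constant $C_\theta$ such that, for all $M \geq 1$,
$$
\liminf_{n \to \infty} \, \inf_{v \in \Rset^M} \, \sup_{t \in \Rset} \Big| H_{n,\theta}(t) - \sum_{m=1}^M v_m H_{m,\theta}(t) \Big| \geq e^{-C_\theta M}.
$$
\end{prop}

The expansion from which extrapolation arguments usually start is obtained here as a consequence.

\begin{prop}
\label{propexp}
If Assumptions (A1)--(A4) are satisfied, then there are bounded functions $h_0,h_1,\dots$ on $K \times \Rset$ such that, for every $l \geq 1$ and some constant $C_l$,
$$
\sup_{\theta \in K} \, \sup_{t \in \Rset} \Big| H_{n,\theta}(t) - \sum_{j=0}^{l-1} \frac{h_j(\theta,t)}{n^j} \Big| \leq \frac{C_l}{n^l}, \qquad n \geq 1.
$$
\end{prop}

The proof of Proposition~\ref{propmain} rests on two facts about the characteristic function of $S_m$. At low frequencies, it is extremely close to a polynomial in $1/m$ of moderate degree, because the moments of the Taylor approximations of $S_m$ are exactly such polynomials. Exploiting this kind of structure without computing any coefficient is in the spirit of the polynomial method of \citet{CheGarTroHan24} for random matrices; see also \citet{Sch24} for moment polynomials in bootstrap bias correction.

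At high frequencies, the characteristic function is extremely small. To prove this, we move the observations by increasing deformations of the first coordinate axis. These preserve all ranks, so that the statistic is an analytic and nearly quadratic function of the deformation. This is a form of the stratification method of \citet{DavLifSmo98}. Finally, extrapolation of growing order with controlled weights is a known device in numerical analysis \citep[see e.g.][]{LemPag17,LowKliWie19}.

\subsection{The goodness-of-fit procedure}
\label{procedure}

The simplest way to use Proposition~\ref{propmain} is to run trials of sizes $m_0,\dots,m_k$ and to combine their success frequencies with the weights~(\ref{weights}). If $\theta_n \in K$, this estimates $H_{n,\theta_n}(S_n)$ with a conditional bias of at most $Ce^{-M^c}$. A small modification reproduces the whole distribution of the parametric bootstrap $p$-value, and not only its mean.

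Let $\lambda$ be the sum of the absolute values of the negative weights. The positive weights then sum to $1+\lambda$, and $\lambda \leq CM^{-1/2}$ by~(\ref{stable}). A {\em positive trial} is a trial whose size is $m_j$ with probability $\max\{w_j(n),0\}/(1+\lambda)$. A {\em negative trial} is a trial whose size is $m_j$ with probability $\max\{-w_j(n),0\}/\lambda$. All trials are independent given the data. The procedure is as follows:
\begin{enumerate}
\item Compute $\theta_n$ and $S_n$ from the data.
\item For every $l \in \{1,\dots,N\}$:
  \begin{enumerate}
  \item Run a positive trial, with outcome $B$. If $\lambda=0$, set $B^{(l)}=B$ and skip (b) and~(c).
  \item Run a negative trial. If its outcome differs from $B$, set $B^{(l)}=B$ and skip~(c).
  \item Run positive trials until one of them returns $B$, and let $J$ be the number of those that did not. Set $B^{(l)} = 1-B$ with probability $\min(1,\lambda J)$, and $B^{(l)}=B$ otherwise.
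  \end{enumerate}
\item Report the approximate $p$-value $\hat\pv_{\mathrm{EX}} = N^{-1} \sum_{l=1}^N B^{(l)}$.
\end{enumerate}
Step~2 turns a signed mixture of coins into a single coin. It is an approximate Bernoulli factory in the sense of \citet{KeaOBr94}.

\subsection{About the assumptions}
\label{checking}

In (A2), the radius of analyticity may shrink and the bound may grow in the tails, at a rate limited only by (A1). No moment of the observations is required. Smoothness in $x$ is needed in only one coordinate, and on only one interval.

For maximum likelihood, $\psi_\theta = \dot\ell_\theta$. It then suffices to check (A1) and (A2) for $\ell_\theta$ alone: by Cauchy's inequality, they follow for the pair with $C\rho^2$ in place of $\rho$ and a smaller $a$. Table~\ref{envelopes} gives suitable functions for all the families studied by \citet{KojYan12}; see Appendix~\ref{examples}. Assumption (A3) holds when the Fisher information is nonsingular.

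\begin{table}[ht]
\caption{Functions $\rho$ for which the log-density satisfies (A1) and (A2), with $C$ large and $a$ small. On $\{x_1 \in I\}$, $\rho$ is to be replaced by its maximum over $x_1 \in I$.}
\label{envelopes}
\begin{center}
\begin{tabular}{ll}
\toprule
Family & $\rho(x)$ \\
\midrule
Multivariate normal, logistic & $C(1+|x|)^2$ \\
Multivariate $t$, degrees of freedom fixed or estimated & $C\log(2+|x|)$ \\
Gamma & $C(1+x+|\log x|)$ \\
Weibull & $C(1+x^C+|\log x|)$ \\
Clayton copula (positive parameter), normal margins & $C(1+|x|)^2$ \\
Normal copula, gamma or $t$ margins with functions $\rho_j$ & $C\sum_j \rho_j(x_j)$ \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Suppose in addition that the family is identifiable and that $\theta_m$ maximizes the likelihood over $K'$. Then (A4) holds, possibly with a smaller $a$. Indeed, by compactness, $P_\theta(\ell_\theta - \ell_\vartheta) \geq |\vartheta-\theta|^2/C$ for $\theta \in K$ and $\vartheta \in K'$. Truncating at $\rho \leq m^{1/10}$ and applying Hoeffding's inequality on a grid of mesh $1/m$ gives
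$$
\sup_{\vartheta \in K'} |(\Pm - P_\theta)\ell_\vartheta| \leq m^{-1/4}
$$
outside an event of probability $C\exp(-m^c)$. Hence $|\theta_m - \theta| \leq Cm^{-1/8}$. For large $m$, the point $\theta_m$ is then interior to $K'$ and solves the likelihood equation. The same conclusion holds for the unrestricted maximum likelihood estimator whenever it is the only solution of that equation.

\section{Level, power and computational cost}
\label{performance}

Let $\hat\pv_{\mathrm{PB}}$ be the average of $N$ trials of size $n$, that is, the usual parametric bootstrap $p$-value. The following comparison makes no assumption on how the data were generated.

\begin{prop}
\label{proptest}
Suppose that Assumptions (A1)--(A4) are satisfied, and let $n \geq M \geq 3$ and $N \geq 1$.
\begin{enumerate}[(i)]
\item Given the data, the procedure of Section~\ref{procedure} uses on average at most $3N$ trials, all of size at most $M$.
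\item If $\theta_n \in K$ and $M^{-1/4} \leq H_{n,\theta_n}(S_n) \leq 1-M^{-1/4}$, then the conditional distributions of $\hat\pv_{\mathrm{EX}}$ and $\hat\pv_{\mathrm{PB}}$ given the data are within $CNe^{-M^c}$ in total variation.
\item For every $\alpha \in (0,1)$, there is a constant $M_\alpha$ such that, if $M \geq M_\alpha$ and $\theta_n \in K$, then
$$
\big| \Pr(\hat\pv_{\mathrm{EX}} \leq \alpha \mid X_1,\dots,X_n) - \Pr(\hat\pv_{\mathrm{PB}} \leq \alpha \mid X_1,\dots,X_n) \big| \leq CNe^{-M^c} + e^{-N}.
$$
\end{enumerate}
\end{prop}

Under any distribution of the data, the rejection probabilities of the two tests therefore differ by at most
\begin{equation}
\label{power}
CNe^{-M^c} + e^{-N} + \Pr(\theta_n \notin K).
\end{equation}
Take $M = \lceil (\log n)^{2/c} \rceil$ and $(\log n)^2 \leq N \leq n$. The first two terms of~(\ref{power}) are then smaller than any power of $1/n$. By (A4), so is the third under a null distribution whose parameter is interior to $K$. Under an alternative, the third term tends to zero whenever $\theta_n$ converges in probability to an interior point of $K$. Knowledge of $c$ can be avoided by taking $M = \lceil (\log n)^{\log\log n} \rceil$, which is still $n^{o(1)}$.

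If a trial of size $m$ takes a time polynomial in $m$, the first choice of $M$ gives an expected time per replicate that is polylogarithmic in $n$. By comparison, a replicate of the parametric or of the multiplier bootstrap requires at least $n$ random variables. Extrapolation from a fixed number $l$ of sizes $m,2m,\dots,lm$ has error $O(m^{-l})$ by Proposition~\ref{propexp}, and this bound is a negative power of $n$ only if $m$ is a positive power of $n$. All these methods share the cost of computing $\theta_n$ and $S_n$ once from the data.

Three limitations should be kept in mind. First, Kolmogorov--Smirnov statistics are not covered, as they are not analytic functionals of the empirical measure. Second, the constants depend on the model, and in particular on $d$ and $p$. Third, the proof gives any $c < a^2/1000$, and no attempt was made to optimize this value. The results describe how the cost grows with the accuracy. They do not say which $M$ is adequate at a given $n$, a question that would require a numerical study.

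\appendix

\section{Proofs of the propositions}
\label{proofs}

We first introduce a truncated statistic and prove four lemmas. Fix $\theta \in K$; all bounds are uniform in $\theta$. Let $R$ be an integer, assumed throughout to exceed a sufficiently large constant, and put
$$
\eps = \exp(-R^a/40).
$$
An integer $m$ is called {\em admissible} if $R^{120/a} \leq m \leq 1/\eps$.

\paragraph{The truncated model.}
Let $\EE = \{x \in \XX : \rho(x) \leq R\}$. By (A1), $P_\vartheta(\EE^c) \leq C\eps^{40}$ for $\vartheta \in K'$. Let $\BB$ be the open ball of $\Cset^p$ with center $\theta$ and radius $2R^{-4}$. For $\vartheta \in \BB$, let $Q_\vartheta$ be the complex measure with density
$$
q_\vartheta = e^{\ell_\vartheta} \1_\EE / P_\theta(\EE),
$$
and let $G_\vartheta(x) = Q_\vartheta(-\infty,x]$. Then $Q = Q_\theta$ is the distribution $P_\theta$ conditioned on $\EE$.

By (A2) and Cauchy's inequality, for $x \in \EE$ and $\vartheta \in \BB$, the first derivatives of $\ell_\vartheta(x)$ and $\psi_\vartheta(x)$ are $O(R^2)$, and their second derivatives are $O(R^3)$. Hence
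\begin{equation}
\label{lip}
|q_\vartheta| \leq 2 q_\theta, \qquad |q_\vartheta - q_{\vartheta'}| \leq CR^2 |\vartheta-\vartheta'| \, q_\theta, \qquad \vartheta,\vartheta' \in \BB.
\end{equation}
Since $|\psi_\theta| \leq \rho$ and $|\dot\psi_\theta| \leq C\rho^2$, (A1), (A3) and the Cauchy--Schwarz inequality show that $|Q\psi_\theta| \leq C\eps^{20}$ and that $\Gamma = Q\dot\psi_\theta$ has an inverse of norm at most $C$.

\paragraph{The truncated estimator.}
Let $h : \BB \to \Cset^p$ be holomorphic with $\|h\|_\infty \leq R^{-5}$. On the closed ball $|\vartheta-\theta| \leq R^{-4}$, the map
$$
\vartheta \mapsto \vartheta - \Gamma^{-1} \{ Q(\psi_\vartheta - \psi_\theta) + h(\vartheta) \}
$$
has a derivative of norm $O(1/R)$, and it moves $\theta$ by $O(R^{-5})$. It is thus a contraction of that ball into itself. Consequently, the equation
\begin{equation}
\label{root}
Q(\psi_\vartheta - \psi_\theta) + h(\vartheta) = 0
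\end{equation}
has a unique solution $\tau[h]$ in that ball, and
\begin{equation}
\label{taulip}
\tau[0] = \theta, \qquad |\tau[h] - \tau[h']| \leq C \|h-h'\|_\infty .
\end{equation}
The iterates started at $\theta$ converge uniformly in $h$. Hence $\tau[h]$ is real if $h$ is real at real points, and $\tau[h]$ is holomorphic in any parameter on which $h$ depends holomorphically.

\paragraph{The truncated statistic.}
For a complex measure $\mu$ on $\EE$, put
$$
\|\mu\| = \sup_{x \in \Rset^d} |\mu(-\infty,x]| + \sup_{\vartheta \in \BB} |\mu\psi_\vartheta| .
$$
If $\|\mu\| \leq R^{-5}$, let $\tau(\mu) = \tau[\vartheta \mapsto \mu\psi_\vartheta]$ and
$$
D_\mu(x) = G_\theta(x) + \mu(-\infty,x] - G_{\tau(\mu)}(x), \qquad A(\mu) = \int D_\mu^2 \, \dd\nu_\mu ,
$$
where $\nu_\mu = Q_{\tau(\mu)}$ for the first statistic in~(\ref{stats}) and $\nu_\mu = Q+\mu$ for the second. By~(\ref{lip}) and~(\ref{taulip}),
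\begin{equation}
\label{Dbound}
\sup_x |D_\mu(x)| \leq CR^2 \|\mu\| .
\end{equation}
For a sample of size $m$ from $Q$, define
$$
\mu_m = \Pm - Q, \qquad \Omega = \{ \|\mu_m\| \leq R^{-6} \}, \qquad \tilde S_m = m A(\mu_m) \1_\Omega \geq 0 .
$$
Let $\tilde\varphi_m$ be the characteristic function of $\tilde S_m$ under $Q$, and $\varphi_m$ that of $S_m$ under $P_\theta$.

We shall use the following consequence of Theorem~2.14.9 of \citet{vanWel96}. If a class of functions with values in $[0,1]$ has uniform $L_2$ covering numbers at most $(C_1/s)^{C_1}$ at all radii $s \in (0,1)$, then the supremum norm of its empirical process exceeds $t$ with probability at most $C_2e^{-t^2}$, where $C_2$ depends only on $C_1$. This applies to the indicators of orthants. After an affine change of scale, it also applies to the real and imaginary parts of the components of $\psi_\vartheta/R$, $\vartheta \in \BB$, which are bounded by one on $\EE$ and $CR$-Lipschitz in $\vartheta$ on a ball of radius $2R^{-4}$. Therefore
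\begin{equation}
\label{conc}
\Ex \exp ( m R^{-3} \|\mu_m\|^2 ) \leq C .
\end{equation}
In particular, $\Pr(\Omega^c) \leq C\exp(-R^{105})$ for admissible $m$.

\begin{lem}
\label{lemtrunc}
If $m$ is admissible and $|u| \leq \eps^{-4}$, then $|\varphi_m(u) - \tilde\varphi_m(u)| \leq \eps^3$.
\end{lem}

\begin{proof}
The laws of samples of size $m$ from $P_\theta$ and from $Q$ are within $Cm\eps^{40} \leq C\eps^{39}$ in total variation, so we may sample from $Q$. Outside an event of probability $C\eps^{39}$, both $\Omega$ and the event in (A4) occur. Then $|\theta_m - \theta| \leq m^{-a} \leq R^{-4}$, and $\theta_m$ solves~(\ref{root}) with $h(\vartheta) = \mu_m\psi_\vartheta + Q\psi_\theta$. By uniqueness and~(\ref{taulip}), $|\theta_m - \tau(\mu_m)| \leq C\eps^{20}$. It follows from~(\ref{lip}) that $P_{\theta_m}$ and $Q_{\tau(\mu_m)}$ are within $CR^2\eps^{20}$ in total variation. Since $D_{\mu_m} = F_m - G_{\tau(\mu_m)}$, we obtain $|u| \, |S_m - \tilde S_m| \leq C|u|mR^2\eps^{20} \leq CR^2\eps^{15}$, and the claim follows.
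\end{proof}

\begin{lem}
\label{lemlow}
If $|u| \leq R^{35}$, there is a polynomial $\Pi_u$ of degree at most $R^{89}$ such that $|\tilde\varphi_m(u) - \Pi_u(1/m)| \leq \eps^3$ for all admissible $m$.
\end{lem}

\begin{proof}
The function $\zeta \mapsto A(\zeta\mu)$ is holomorphic on the disc $|\zeta| < R^{-5}/\|\mu\|$. By~(\ref{Dbound}), its Taylor series has the form $\sum_{j \geq 2} A_j(\mu)\zeta^j$. Put
$$
V_m = m \sum_{j=2}^R A_j(\mu_m),
$$
which is real and is defined for every sample from $Q$.

{\em Step 1: for every $r \geq 1$, $\Ex V_m^r$ is a polynomial in $1/m$ of degree at most $rR$.} Differentiating~(\ref{root}) repeatedly shows that the coefficient of $\zeta^j$ in $\tau(\zeta\mu)$ is a homogeneous polynomial of degree $j$ in finitely many integrals $\mu g$. Here each $g$ is a component of $\psi_\theta$ or of one of its derivatives in the parameter, and is thus bounded on $\EE$. The Taylor coefficients of $\vartheta \mapsto G_\vartheta$ at $\theta$ are bounded functions, and those of $\vartheta \mapsto Q_\vartheta$ are finite measures. Substituting into the definition of $A$ and using Fubini's theorem, we get
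$$
A_j(\mu) = \int g_j \, \dd\mu^{\otimes j}
$$
for a bounded measurable kernel $g_j$ that does not depend on $\mu$.

Hence $V_m^r$ is a finite sum of terms $m^r \int g \, \dd\mu_m^{\otimes s}$, with $2r \leq s \leq rR$ and with $g$ bounded and independent of $m$. Such a term equals
$$
m^{r-s} \sum_{i_1,\dots,i_s=1}^m \int g \, \dd(\delta_{X_{i_1}} - Q) \cdots \dd(\delta_{X_{i_s}} - Q).
$$
The expectation of a summand depends only on the partition of $\{1,\dots,s\}$ induced by equal indices, and it vanishes if some index occurs exactly once. A partition with $b$ blocks occurs $m(m-1)\cdots(m-b+1)$ times. The expectation of the sum is therefore a polynomial in $m$ of degree at most $s/2$. As $r - s/2 \leq 0$, the claim follows.

{\em Step 2: bounds on $V_m$.} For $|\zeta| \leq 2$ in the disc of holomorphy, $\nu_{\zeta\mu_m}$ has total variation at most 5, so that $|A(\zeta\mu_m)| \leq 1$ by~(\ref{Dbound}). On $\Omega$, the disc contains the circle $|\zeta|=2$. Hence $|A_j(\mu_m)| \leq 2^{-j}$ and
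\begin{equation}
\label{SV}
|\tilde S_m - V_m| \leq m2^{-R} \leq \eps^{19} \qquad \mbox{on } \Omega.
\end{equation}
For every sample, $\|\mu_m\| \leq 3R$, so that the disc contains the circle $|\zeta| = R^{-7}$ and $|A_j(\mu_m)| \leq R^{7j}$. Put $W_m = (V_m+1)/R^8$. From these bounds and~(\ref{Dbound}),
\begin{equation}
\label{Wbounds}
0 \leq W_m \leq 1 + mR^{-3}\|\mu_m\|^2 \quad \mbox{on } \Omega, \qquad 1 + |W_m| \leq e^{R^2/2} \quad \mbox{everywhere}.
\end{equation}

{\em Step 3: polynomial approximation of the exponential.} The Laguerre polynomials satisfy
$$
\exp\Big( -\frac{bx}{1-b} \Big) = (1-b) \sum_{r \geq 0} b^r L_r(x), \qquad |b|<1,
$$
and $|L_r(x)| \leq e^{x/2}$ for $x \geq 0$ \citep[(5.1.9) and (7.21.3)]{Sze75}. Their explicit form gives $|L_r(x)| \leq (1+|x|)^r$ for all $x$. Let $v = uR^8$ and $b = -\ii v/(1-\ii v)$. Then $|v| \leq R^{43}$, the left-hand side above is $e^{\ii vx}$, $|1-b| \leq 1$ and $1-|b|^2 = 1/(1+v^2)$. Let $U(x)$ be the right-hand side truncated at $r = R^{88}$. For $x \geq 0$,
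$$
|e^{\ii vx} - U(x)| \leq 2(1+v^2) \exp\Big\{ -\frac{R^{88}}{2(1+v^2)} \Big\} e^{x/2} \leq e^{-R} e^{x/2}.
$$
By~(\ref{Wbounds}), $|U(W_m)| \leq \exp(R^{90})$ everywhere. Since $e^{\ii uV_m} = e^{-\ii u}e^{\ii vW_m}$, splitting the expectation according to $\Omega$ and using~(\ref{conc}), (\ref{SV}) and~(\ref{Wbounds}) gives
$$
\big| \tilde\varphi_m(u) - e^{-\ii u} \Ex U(W_m) \big| \leq R^{35}\eps^{19} + Ce^{-R} + C\exp(R^{90} - R^{105}) \leq \eps^3 .
$$
By Step~1, $e^{-\ii u} \Ex U(W_m)$ is a polynomial in $1/m$ of degree at most $R^{89}$.
\end{proof}

\begin{lem}
\label{lemhigh}
If $m$ is admissible and $|u| \geq R^{35}$, then $|\tilde\varphi_m(u)| \leq \eps^3$.
\end{lem}

\begin{proof}
We may assume that $u>0$. Let $\delta = R^{-11}$, and let $I_1,\dots,I_R$ be disjoint open subintervals of $I$ of length $\delta$. Let $\chi_j(x)$ be the distance from $x_1$ to the complement of $I_j$. For $z \in \Cset^R$, write $|z| = \max_j |z_j|$ and
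$$
T_z x = \Big( x_1 + \sum_{j=1}^R z_j\chi_j(x), \, y \Big), \qquad T_z'(x) = 1 + \sum_{j=1}^R z_j \frac{\partial\chi_j}{\partial x_1}(x),
$$
the latter being defined almost everywhere. For real $z$ with $|z|<1$, $T_z$ is a bijection of $\Rset^d$ with Jacobian $T_z'$. It maps $\EE$ and each slab $\{x_1 \in I_j\}$ onto themselves, and $T_zx \leq T_zx'$ if and only if $x \leq x'$.

{\em Step 1: the model on the slabs.} On $\{x_1 \in I\}$, we have $|\partial\ell_\theta/\partial x_1| \leq \rho^2$, and therefore $f_\theta(x_1,y) \leq C\rho^2 \int_I f_\theta(s,y) \dd s$. By (A1), the first marginal density of $Q$ is at most $C$ on $I$. Furthermore, by (A2), $|q_\vartheta(x_1+s,y)| \leq 2q_\theta(x_1,y)$ for $x_1 \in I$, $\vartheta \in \BB$ and complex $|s| \leq R^{-4}$. It follows that
$$
g_\vartheta(x) = \frac{\partial G_\vartheta}{\partial x_1}(x) = \int_{y' \leq y} q_\vartheta(x_1,y') \, \dd y'
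$$
and its primitive $G_\vartheta(x)$ extend to bounded holomorphic functions of $\vartheta$ and of such a shift $s$ of $x_1$. By~(\ref{lip}), $|g_\vartheta - g_\theta| \leq CR^2|\vartheta-\theta|$ on $\{x_1 \in I\}$.

The numbers $\kappa_j = Q(\chi_j^2g_\theta^2)$ satisfy
\begin{equation}
\label{kappa}
\delta^3/C \leq \kappa_j \leq C\delta^3 .
\end{equation}
The upper bound is clear. For the lower bound, fix $\rho_0$ such that the set $Y$ of those $y$ for which $\rho \leq \rho_0$ on $I \times \{y\}$ has positive Lebesgue measure. As $q_\theta \geq e^{-\rho_0}$ on $I \times Y$,
$$
\kappa_j \geq e^{-3\rho_0} \frac{\delta^3}{12} \int_Y \big( \mathrm{Leb}\{ y' \in Y : y' \leq y \} \big)^2 \, \dd y ,
$$
and the integrand is positive at every density point of $Y$.

{\em Step 2: averaging over deformations.} Let $\sigma_j = \{\pi/(2um\kappa_j)\}^{1/2}$ and $\sigma = \max_j \sigma_j$. By~(\ref{kappa}),
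\begin{equation}
\label{sigma}
um\delta^3\sigma^2 \leq C, \qquad m\sigma^2 \leq CR^{-2}, \qquad \sigma \leq CR^{-61}.
\end{equation}
Let $\xi$ be uniform on $\{-1,0,1\}^R$ and independent of the sample, and let $z(\xi) = (\sigma_j\xi_j)_{j \leq R}$. Put
$$
\Lambda_j(\xi_j) = \prod_{i : X_{i1} \in I_j} \frac{q_\theta(T_{z(\xi)}X_i) \, T_{z(\xi)}'(X_i)}{q_\theta(X_i)} .
$$
This depends on $\xi$ only through $\xi_j$, and $\Lambda_j(0)=1$. A change of variables for each value of $\xi$ gives
\begin{equation}
\label{average}
\tilde\varphi_m(u) = \Ex \Big[ \Ex_\xi \Big\{ \exp\big( \ii u \tilde S_m(T_{z(\xi)}X_1,\dots,T_{z(\xi)}X_m) \big) \prod_{j=1}^R \Lambda_j(\xi_j) \Big\} \Big],
\end{equation}
where $\Ex_\xi$ is the expectation over $\xi$ alone.

For real $z$ with $|z| \leq \sigma$, the ratio $q_\theta(T_zx)T_z'(x)/q_\theta(x)$ is $1+O(\sigma)$ uniformly on $\EE$ and has mean one under $Q$. Its second moment is thus $1+O(\sigma^2)$, and its logarithm has mean $O(\sigma^2)$. By~(\ref{sigma}) and Hoeffding's inequality,
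$$
\Ex \Big\{ \prod_j \Lambda_j(\xi_j) \Big\}^2 \leq C, \qquad \Pr\{ |\Lambda_j(\pm1) - 1| > 1/50 \} \leq 2e^{-R^2/C}.
$$
Let $\Omega'$ be the event on which, for all $j$,
$$
\|\mu_m\| \leq R^{-52}, \qquad |\mu_m(\chi_j^2g_\theta^2)| \leq R^{-52}, \qquad |\Lambda_j(\pm1) - 1| \leq 1/50 .
$$
Since $m \geq R^{120}$, (\ref{conc}) and Hoeffding's inequality show that $\Omega'$ has probability at least $1-e^{-R}$. By the Cauchy--Schwarz inequality, its complement contributes at most $Ce^{-R/2}$ to~(\ref{average}). From now on, fix a sample in $\Omega'$.

{\em Step 3: the deformed statistic is nearly quadratic.} For complex $z$ with $|z| < 2R^{-8}$, let $h_z(\vartheta) = \Pm(\psi_\vartheta \circ T_z) - Q\psi_\vartheta$. The union of the slabs has $\Pm$-measure at most $CR\delta$, and $T_z$ moves points by at most $\delta|z|$. Hence $\|h_z - h_0\|_\infty \leq CR^3\delta^2|z|$. The point $\tau_z = \tau[h_z]$ is thus well defined and holomorphic in $z$, and
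\begin{equation}
\label{tauz}
|\tau_z - \tau_0| \leq CR^3\delta^2|z|, \qquad |\tau_0 - \theta| \leq CR^{-52}.
\end{equation}
Define
$$
D_z(x) = F_m(x) - G_{\tau_z}(T_zx), \qquad \mathcal{A}(z) = \int D_z^2 \, \dd\nu_z ,
$$
where $\nu_z$ has density $q_{\tau_z}(T_zx)T_z'(x)$ for the first statistic, and $\nu_z = \Pm$ for the second. For real $z$, deforming the sample increases $\|\mu_m\|$ by at most $C\delta|z| + CR^3\delta^2|z|$, so the deformed sample lies in $\Omega$. Its empirical c.d.f.\ at $T_zx$ equals $F_m(x)$. The substitution $x \mapsto T_zx$ therefore gives
$$
\tilde S_m(T_zX_1,\dots,T_zX_m) = m\mathcal{A}(z).
$$

Both $D_z(x)$ and the density of $\nu_z$ with respect to $Q$ (or $\Pm$, for the second statistic) are holomorphic in $z$ and bounded by $C$. So is $\mathcal{A}(z)$. By Cauchy's inequality on complex lines through the origin, their homogeneous parts of degree $l$ in $z$, marked by a superscript $(l)$, are bounded by $C(R^8|z|)^l$. Every term of $\mathcal{A}^{(2)}$ other than $\int (D^{(1)})^2 \dd\nu_0$ contains a factor $D_0$, and $\sup|D_0| \leq CR^{-50}$ by~(\ref{Dbound}). Consequently, for $|z| \leq R^{-58}$,
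$$
\mathcal{A}(z) = \mathcal{A}(0) + \mathcal{A}^{(1)}(z) + \int (D^{(1)})^2 \, \dd\nu_0 + O(R^{-34}|z|^2).
$$
By~(\ref{lip}), (\ref{tauz}) and Step~1, uniformly in $x$,
$$
D^{(1)} = -g_{\tau_0} \sum_j z_j\chi_j - \dot G_{\tau_0}^\top \tau^{(1)} = -g_\theta \sum_j z_j\chi_j + O(R^5\delta^2|z|).
$$
The first term on the right has norm $O(R\delta^2|z|)$ in $L_1(\nu_0)$. Moreover, $\chi_i\chi_j = 0$ for $i \neq j$, and $\nu_0(\chi_j^2g_\theta^2) = \kappa_j + O(R^{-50})$ for both statistics. Since $R^{10}\delta^4 = R^{-34} = \delta^3/R$, we conclude that
\begin{equation}
\label{quadratic}
\mathcal{A}(z) = \mathcal{A}(0) + \mathcal{A}^{(1)}(z) + \sum_{j=1}^R \kappa_jz_j^2 + O(\delta^3|z|^2/R), \qquad |z| \leq R^{-58}.
\end{equation}

{\em Step 4: the average over $\xi$.} Allow $\xi$ to be complex with $\max_j|\xi_j| \leq 9$. By~(\ref{sigma}) and~(\ref{quadratic}),
$$
um\mathcal{A}\{z(\xi)\} = b_0 + \sum_{j=1}^R \Big( b_j\xi_j + \frac{\pi}{2}\xi_j^2 \Big) + r(\xi),
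$$
where $r$ is holomorphic and $|r| \leq C/R \leq 1$. The coefficients $b_j$ are real, because $\mathcal{A}$ is real at real points. By Cauchy's inequality, $e^{\ii r(\xi)} = \sum_\beta c_\beta\xi^\beta$, where $\beta$ ranges over multi-indices and $|c_\beta| \leq e \cdot 9^{-(\beta_1+\dots+\beta_R)}$. We insert this series into the inner expectation of~(\ref{average}). Each term then factors over $j$, with factors
$$
\Ex_\xi \big[ \xi_j^{\beta_j} \Lambda_j(\xi_j) \exp\{ \ii (b_j\xi_j + \pi\xi_j^2/2) \} \big].
$$
If $\beta_j=0$, the modulus of this factor is at most $|1+2\ii\cos b_j|/3 + 1/50 \leq \sqrt5/3 + 1/50$. If $\beta_j \geq 1$, it is at most one. Summing over $\beta$, the inner expectation has modulus at most
$$
e \Big( \frac{\sqrt5}{3} + \frac{1}{50} + \frac18 \Big)^R \leq e \, (0.9)^R .
$$
Hence $|\tilde\varphi_m(u)| \leq Ce^{-R/10} \leq \eps^3$.
\end{proof}

\begin{lem}
\label{lemcdf}
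Let $n_1,\dots,n_r$ be admissible, and let $v_1,\dots,v_r$ be real numbers such that $\sum_j v_jn_j^{-l} = 0$ for all $l \in \{0,\dots,R^{89}\}$. Then
$$
\sup_{t \in \Rset} \Big| \sum_j v_j H_{n_j,\theta}(t) \Big| \leq \eps \sum_j |v_j| .
$$
\end{lem}

\begin{proof}
We may assume that $\sum_j|v_j| = 1$. Let $\Delta = \sum_j v_j\varphi_{n_j}$. By Lemmas~\ref{lemtrunc}--\ref{lemhigh}, $|\Delta(u)| \leq 2\eps^3$ for $|u| \leq \eps^{-4}$. Also, $|\Delta(u)| \leq |u|/\eps$, because $\sum_j v_j = 0$ and $0 \leq S_m \leq m$.

Let $Z$ be independent of the samples, with the Fej\'er characteristic function $\max(1-\eps^4|u|,0)$. Then $\Pr(|Z|>\eps^2) \leq C\eps^2$. By Fourier inversion, splitting the integral at $|u|=\eps^4$,
$$
\Big| \sum_j v_j \Pr(S_{n_j} + Z \geq t) \Big| \leq \int_{|u| \leq \eps^{-4}} \frac{|\Delta(u)|}{|u|} \, \dd u \leq C\eps^3\log(1/\eps).
$$
It remains to remove $Z$. The concentration inequality of \citet{Ess68} states that a random variable with characteristic function $\varphi$ falls in a given interval of length $2s$ with probability at most $Cs\int_{|u| \leq 1/s}|\varphi(u)| \dd u$. With $s=\eps^2$, Lemmas~\ref{lemtrunc} and~\ref{lemhigh} give, for admissible $m$,
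$$
|H_{m,\theta}(t) - \Pr(S_m + Z \geq t)| \leq \Pr(|Z|>\eps^2) + \Pr(|S_m-t| \leq \eps^2) \leq CR^{35}\eps^2 .
$$
The sum of the two bounds is at most $\eps$.
\end{proof}

We now turn to the propositions.

\begin{proof}[\bf Proof of Proposition~\ref{propmain}]
We start with~(\ref{stable}), and allow $n=\infty$. For $1 \leq i<j \leq k$, we have $\sqrt M/j^2 \geq k^3$ and $\sqrt M(i^{-2}-j^{-2}) \geq 2k^2$. The sizes~(\ref{sizes}) are thus distinct, and
$$
\frac{m_j}{|m_j-m_i|} \leq (1+Ck^{-2}) \frac{i^2}{|i^2-j^2|}, \qquad i,j \geq 1, \quad i \neq j.
$$
Moreover, for $j \geq 1$,
$$
\prod_{\substack{1 \leq i \leq k \\ i \neq j}} \frac{i^2}{|i^2-j^2|} = \frac{2(k!)^2}{(k-j)!\,(k+j)!} \leq 2, \qquad \frac{m_j}{M-m_j} \leq \frac{C}{j^2\sqrt M}.
$$
As $0 \leq 1-m_i/n \leq 1$, we get $|w_j(n)| \leq Cj^{-2}M^{-1/2}$ for $j \geq 1$. Since the weights sum to one, (\ref{stable}) follows.

The weights being bounded, it suffices to prove~(\ref{mainbound}) for large $M$. Take $R = \lfloor M^{a/1000} \rfloor$ and $n_* = \lfloor 1/\eps \rfloor$. Then $R^{89} \leq k$, $R^{120/a} \leq M^{3/10} \leq m_k$ and $2M \leq n_*$. If $M \leq n \leq n_*$, the integers $n,m_0,\dots,m_k$ are all admissible. Lemma~\ref{lemcdf}, applied with the coefficients $1,-w_0(n),\dots,-w_k(n)$, bounds the left-hand side of~(\ref{mainbound}) by $C\eps$.

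It remains to treat $n>n_*$. What has just been proved, applied with $m$ in place of $M$ and combined with~(\ref{stable}), shows that
$$
\sup_t |H_{m',\theta}(t) - H_{m,\theta}(t)| \leq Cm^{-1/2}, \qquad m \leq m' \leq 2m,
$$
for all large $m$. Summing along $m = n_*,2n_*,4n_*,\dots$ yields $\sup_t|H_{n,\theta}(t) - H_{n_*,\theta}(t)| \leq Cn_*^{-1/2}$. On the other hand, $w_j(n) = w_j(\infty)\prod_{i \neq j}(1-m_i/n)$, so that
$$
\sum_{j=0}^k |w_j(n) - w_j(n_*)| \leq CkM/n_* .
$$
The left-hand side of~(\ref{mainbound}) is therefore at most $C\eps^{1/2}$ for all $n \geq M$. This gives~(\ref{mainbound}) for every $c<a^2/1000$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{proplower}]
Since $S_m \leq m$, we have $H_{m,\theta}(M+1)=0$ for $m \leq M$. It is thus enough to bound $H_{n,\theta}(M+1)$ from below. By (A1) and (A2), the map $\vartheta \mapsto f_\vartheta$ is continuously differentiable in $L_1$ near $\theta$. By (A1)--(A4) and a Taylor expansion, $\theta_n$ is asymptotically linear. The process $\sqrt n(F_n-F_{\theta_n})$ then converges weakly, in the supremum norm, to a centered Gaussian process $\mathbb{F}$, which is an $F_\theta$-Brownian bridge minus a random linear combination of the components of $\dot F_\theta$ \citep[Proposition~1]{KojYan12}. Both statistics consequently converge in distribution to $\int \mathbb{F}^2 \dd F_\theta$.

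The covariance of the bridge has infinite rank in $L_2(P_\theta)$, so $\mathbb{F}$ is not zero in that space. Projecting it on a suitable unit vector gives $\int \mathbb{F}^2 \dd F_\theta \geq \gamma Z^2$, with $\gamma>0$ and $Z$ standard normal. Hence $\liminf_n H_{n,\theta}(M+1) \geq \Pr(\gamma Z^2>M+1) \geq e^{-C_\theta M}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{propexp}]
Fix $\theta$ and $t$, and let $\Pi_M$ be the polynomial of degree at most $k$ with $\Pi_M(1/m_j) = H_{m_j,\theta}(t)$ for all $j$. By Proposition~\ref{propmain}, $\Delta_M = \Pi_{2M}-\Pi_M$ is $O(e^{-M^c})$ at the points $1/n$, $n \geq 2M$. Every point of $[0,1/(2M)]$ is within $(2M)^{-2}$ of one of these.

Markov's inequality for polynomials states that, on an interval of length $s$, differentiation multiplies the supremum norm of a polynomial of degree $r$ by at most $2r^2/s$. Here this factor is $O(M^{6/5})$. For $M$ larger than some $M_0$, it follows first that $\Delta_M = O(e^{-M^c})$ on all of $[0,1/(2M)]$, and then that its $j$th derivative is $O(M^{2j}e^{-M^c})$ there.

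Let $M$ run through $M_0,2M_0,4M_0,\dots$. The above bounds are summable. The coefficient of degree $j$ of $\Pi_M$ therefore converges, faster than any power of $1/M$, to a bounded limit $h_j(\theta,t)$. For the same reason, the $l$th derivative of $\Pi_M$ is bounded on $[0,1/M]$ uniformly in $M$. Given $n \geq M_0$, choose $M$ in the sequence with $M \leq n<2M$. The result follows from~(\ref{mainbound}) and Taylor's formula for $\Pi_M(1/n)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{proptest}]
We condition on the data. Let $\pv = H_{n,\theta_n}(S_n)$, $\bar\pv = \sum_j w_j(n)H_{m_j,\theta_n}(S_n)$ and $\pv' = \Pr(B^{(1)}=1)$. For $b \in \{0,1\}$, let $r_b$ and $s_b$ be the probabilities that a positive and a negative trial, respectively, return $b$. If $\lambda=0$, one trial is used per replicate and $\pv' = \bar\pv = r_1$. Otherwise,
$$
\bar\pv = (1+\lambda)r_1 - \lambda s_1 = r_1 + \lambda s_0(1-r_0) - \lambda s_1(1-r_1).
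$$

Step~2(c) is reached with $B=b$ with probability $r_bs_b$, and it then uses $1/r_b$ trials on average. The expected number of trials per replicate is thus at most $2+s_0+s_1 = 3$, which proves~(i).

If $r_b>0$ and Step~2(c) is reached with $B=b$, then $J$ is geometric with mean $(1-r_b)/r_b$, and $\Pr(J>x) \leq e^{-r_bx}$ for $x \geq 0$. The probability that $B=b$ and $B^{(1)}=1-b$ is therefore
$$
r_bs_b \, \Ex\min(1,\lambda J) = \lambda s_b(1-r_b) - e_b, \qquad 0 \leq e_b \leq \lambda r_b \int_{1/\lambda}^\infty e^{-r_bx} \dd x = \lambda e^{-r_b/\lambda}.
$$
If $r_b=0$, this probability is zero, and the same representation holds with $e_b = \lambda s_b \leq \lambda$. Hence
\begin{equation}
\label{coin}
|\pv' - \bar\pv| \leq \lambda \exp\{ -\min(r_0,r_1)/\lambda \}.
\end{equation}

Now let $\theta_n \in K$. We may assume that $M$ is large and that $c<1/4$. By Proposition~\ref{propmain}, $|\bar\pv-\pv| \leq Ce^{-M^c}$ and $\lambda \leq CM^{-1/2}$. Both $r_1$ and $\pv'$ are thus within $CM^{-1/2}$ of $\pv$. If $M^{-1/4} \leq \pv \leq 1-M^{-1/4}$, then $\min(r_0,r_1) \geq M^{-1/4}/2$, and~(\ref{coin}) gives $|\pv'-\pv| \leq Ce^{-M^c}$. As $N\hat\pv_{\mathrm{EX}}$ and $N\hat\pv_{\mathrm{PB}}$ are binomial with success probabilities $\pv'$ and $\pv$, this proves~(ii), and also~(iii) for these values of $\pv$.

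If $\pv<M^{-1/4}$, then $\pv$ and $\pv'$ are both at most $2M^{-1/4}$. Each test then fails to reject with probability at most $2^N(2M^{-1/4})^{\alpha N}$, which is at most $e^{-N}$ for $M \geq M_\alpha$. If $\pv>1-M^{-1/4}$, each test rejects with probability at most $2^N(2M^{-1/4})^{(1-\alpha)N} \leq e^{-N}$. This completes the proof of~(iii).
\end{proof}

\section{Details for the families of Table~\ref{envelopes}}
\label{examples}

For each function in Table~\ref{envelopes}, (A1) with $a$ small follows from the tails of the density. For (A2), consider a complex perturbation, of size $s \leq 1/\rho(x)$, of a parameter in $K'$ and, if $x_1 \in I$, of $x_1$. For the normal, gamma and Weibull families, the log-density is holomorphic in a neighborhood that does not depend on $x$, and the bound can be read from its formula.

In the next three cases, it suffices to check that the argument of each logarithm is multiplied by a factor close to one. For the $t$ family, the quantity $1+(x-\mu)^\top\Sigma^{-1}(x-\mu)/\nu$ is of exact order $1+|x|^2$ and is multiplied by $1+O(s)$. For the logistic family, $\cosh\{(x-\mu)/(2\sigma)\}$ is multiplied by $1+O\{s(1+|x|)\}$. For the Clayton copula with parameter $\gamma>0$, let $u_j$ be the values of the normal marginal c.d.f.s. By Mills' ratio, $|\log u_j| \leq C(1+|x|)^2$, and both $u_j$ and $u_j^{-\gamma}$ are multiplied by $1+O\{s(1+|x|)^2\}$. The same is true of $\sum_j u_j^{-\gamma}-d+1$, since this number is at least $\max_j u_j^{-\gamma}$.

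For the normal copula, the log-density is the sum of the marginal log-densities and a quadratic polynomial in the scores $\Phi^{-1}(u_j)$, where $\Phi$ is the standard normal c.d.f.\ and $u_j$ is now the value at $x_j$ of a gamma or $t$ c.d.f. The perturbation changes the marginal log-density at any point $x'$ by $O\{s\rho_j(x')\}$. Conditionally on $X_j \leq x_j$, or on $X_j>x_j$, the variable $\rho_j(X_j)/\rho_j(x_j)$ has exponential tails, uniformly in $x_j$. It follows that $u_j$ changes by $O\{s\rho_j(x_j)\}\min(u_j,1-u_j)$. By Mills' ratio and the inverse function theorem, $\Phi^{-1}$ extends holomorphically to a disc with center $u_j$ and radius $c\min(u_j,1-u_j)$, on which it varies by at most one. Finally, $\Phi^{-1}(u_j)^2 \leq 2|\log\min(u_j,1-u_j)| \leq C\rho_j(x_j)$, which gives the required bound.

\begin{thebibliography}{99}

\bibitem[Andrews(2002)]{And02}
D.~W.~K. Andrews. Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. {\em Econometrica}, 70:119--162, 2002.

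\bibitem[Bentkus et~al.(1993)]{BenGotZit93}
V.~Bentkus, F.~G\"otze, and R.~Zitikis. Asymptotic expansions in the integral and local limit theorems in Banach spaces with applications to $\omega$-statistics. {\em Journal of Theoretical Probability}, 6:727--780, 1993.

\bibitem[Bertail(1997)]{Ber97}
P.~Bertail. Second-order properties of an extrapolated bootstrap without replacement under weak assumptions. {\em Bernoulli}, 3:149--179, 1997.

\bibitem[Bickel et~al.(1997)]{BicGotZwe97}
P.~J. Bickel, F.~G\"otze, and W.~R. van Zwet. Resampling fewer than $n$ observations: Gains, losses, and remedies for losses. {\em Statistica Sinica}, 7:1--31, 1997.

\bibitem[Bickel and Sakov(2002)]{BicSak02}
P.~J. Bickel and A.~Sakov. Extrapolation and the bootstrap. {\em Sankhy\=a, Series A}, 64:640--652, 2002.

\bibitem[Bickel and Yahav(1988)]{BicYah88}
P.~J. Bickel and J.~A. Yahav. Richardson extrapolation and the bootstrap. {\em Journal of the American Statistical Association}, 83:387--393, 1988.

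\bibitem[Burke(2000)]{Bur00}
M.~D. Burke. Multivariate tests-of-fit and uniform confidence bands using a weighted bootstrap. {\em Statistics and Probability Letters}, 46:13--20, 2000.

\bibitem[Chen et~al.(2024)]{CheGarTroHan24}
C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

\bibitem[Davydov et~al.(1998)]{DavLifSmo98}
Yu.~A. Davydov, M.~A. Lifshits, and N.~V. Smorodina. {\em Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.

\bibitem[Durbin(1973)]{Dur73}
J.~Durbin. Weak convergence of the sample distribution function when parameters are estimated. {\em The Annals of Statistics}, 1:279--290, 1973.

\bibitem[Esseen(1968)]{Ess68}
C.-G. Esseen. On the concentration function of a sum of independent random variables. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 9:290--308, 1968.

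\bibitem[Genest and R\'emillard(2008)]{GenRem08}
C.~Genest and B.~R\'emillard. Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 44:1096--1127, 2008.

\bibitem[G\"otze(1979)]{Got79}
F.~G\"otze. Asymptotic expansions for bivariate von Mises functionals. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 50:333--355, 1979.

\bibitem[He et~al.(2026)]{HeLamYan26}
S.~He, H.~Lam, and Y.~Yan. Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968, 2026.

\bibitem[Keane and O'Brien(1994)]{KeaOBr94}
M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. {\em ACM Transactions on Modeling and Computer Simulation}, 4:213--219, 1994.

\bibitem[Kojadinovic and Yan(2012)]{KojYan12}
I.~Kojadinovic and J.~Yan. Goodness-of-fit testing based on a weighted bootstrap: A fast large-sample alternative to the parametric bootstrap. arXiv:1202.5682, 2012.

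\bibitem[Lam(2022)]{Lam22}
H.~Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090, 2022.

\bibitem[Lemaire and Pag\`es(2017)]{LemPag17}
V.~Lemaire and G.~Pag\`es. Multilevel Richardson--Romberg extrapolation. {\em Bernoulli}, 23:2643--2692, 2017.

\bibitem[Low et~al.(2019)]{LowKliWie19}
G.~H. Low, V.~Kliuchnikov, and N.~Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.

\bibitem[Sch\"afer(2024)]{Sch24}
F.~Sch\"afer. M\"obius inversion and the iterated bootstrap. arXiv:2408.05826, 2024.

\bibitem[Stute et~al.(1993)]{StuGonPre93}
W.~Stute, W.~Gonz\'alez Manteiga, and M.~Presedo Quindimil. Bootstrap based goodness-of-fit tests. {\em Metrika}, 40:243--256, 1993.

\bibitem[Szeg\H{o}(1975)]{Sze75}
G.~Szeg\H{o}. {\em Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem[van der Vaart and Wellner(1996)]{vanWel96}
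A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Zhang and Algeri(2025)]{ZhaAlg25}
X.~Zhang and S.~Algeri. A new class of asymptotically distribution-free smooth tests. arXiv:2508.01973, 2025.

\end{thebibliography}

\end{document}
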